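# Predicting Long Term Policy Value When Soft Surrogacy Fails: Minimax Limits in Finite Markov Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Nam et al. (2024) predict the $H$-step value of a policy with novel actions from historical data and $M$ rollouts of length $h$. Their guarantee requires soft surrogacy, and a violation of size $\eta$ can bias their estimators by $\eta$. We determine when this bias can be removed in fully observed, time-homogeneous Markov environments with $S$ nonterminal states, where a self-avoiding path visits at most $D\le h$ of them. With returns in $[0,1]$, trajectory coverage and unlimited historical data, the minimax error equals
$$\min\Big\{\eta+\frac1{\sqrt M},\ \max_{q\in[0,1]}\frac{\Pr(\mathrm{Bin}(H,q)\ge D)}{\sqrt{1+M\Pr(\mathrm{Bin}(h,q)\ge D)}}\Big\}$$
up to a factor $O((SD)^{3/2})$. The soft surrogate estimator attains the first expression and the empirical transition model attains the second. When $\ln S\ll D\ll h$ and $h/H\to x$, prediction without surrogacy becomes possible at $\ln M=(1+o(1))\,D\,(x-1-\ln x)$. At 10% of the horizon this is about $4.07^D$ rollouts. The proof rests on a new extremal inequality for hitting times of finite Markov chains.

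## 1 INTRODUCTION

A policy that prescribes a new drug cannot be evaluated from old records alone, and following patients to the end of treatment may take years. Nam et al. (2024) propose running the new policy briefly and completing each trajectory with a regression fitted to the old records. This is valid under *soft surrogacy*: the two policies have the same expected remaining return given the first $h$ steps. They prove a finite sample bound under that condition. They also report accurate predictions from a tenth of the horizon in simulators where the condition probably fails.

To explain why some assumption is needed, they describe two policies that behave identically until the last step. In a time-homogeneous environment, that example needs a path of distinct states longer than the experiment. If every such path fits inside the window, then every reachable transition can be observed, and the long-term value is identified without surrogacy. One might therefore hope to improve their guarantee by using the on-policy data to remove the bias.

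Consider a disease that passes through $D$ stages, with a new drug that acts in the last one. A short trial learns about the drug only from patients who progress unusually quickly. At a tenth of the horizon, their share can be below $4.06^{-D}$, although half of all patients complete the stages by time $H$. Historical data say nothing about the drug. This example is simple. Our main work is to show that, up to polynomial factors, it is the worst one at every sample size, even among irreversible environments with cycles and many time scales.

The result is the minimax error displayed in the abstract, for finite, fully observed, time-homogeneous environments. In the worst case the soft surrogate estimator cannot be improved by more than a constant factor until the sample size is exponential in $D$. We identify the exponent, describe the error beyond the threshold, and give a clipping step that captures the improvement without knowledge of $\eta$. We also show that the term in the bound of Nam et al. due to finite historical data persists up to an exponential sample size, even under exact soft surrogacy.

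## 2 RELATED WORK

Surrogate methods originate with Prentice (1989) and were developed for combining datasets by Athey et al. (2019) and Battocchi et al. (2021). Nam et al. (2024) adapt them to sequential policies and analyze a doubly robust estimator. Lower bounds for doubly robust estimation, such as those of Jin and Syrgkanis (2024), concern nuisance errors under a valid identifying assumption. Our question concerns the assumption itself.

The closest statistical work replaces surrogacy by Markov structure. Tang et al. (2022) use a linear model. Tran et al. (2024) assume that the experiment overlaps the whole state space, and their asymptotic variance involves the ratio between long-run occupancy and the experimental distribution. We assume no such overlap, and determine how much of it a window of length $h$ supplies automatically.

Comparisons between reaching probabilities at two horizons appear in horizon-free reinforcement learning. Li et al. (2021) compare horizons $4h$ and $h$ within a factor $\exp(O(S\log S))$. Zhang et al. (2022) compare horizons in the ratio $(S+2)/(S+1)$ within a factor $S^2$, and Zhou et al. (2026) also use horizon truncation. For continuous-time chains with $D$ transient states, the steepest increase property (O'Cinneide, 1999; Yao, 2002) gives the factor $(H/h)^D$. These comparisons are linear, and no linear comparison can have a factor below $(H/h)^D$. That is $10^D$ at a tenth of the horizon, exponentially more than the true threshold. Our Theorem 5 is a nonlinear comparison that gives the right exponent.

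Pure-birth chains are known to be extremal for the variance and convex order of hitting times (Aldous and Shepp, 1987; O'Cinneide, 1991). They are also extremal, up to a constant, for point probabilities in reversible chains (Norris et al., 2017). We take the loop-erasure decomposition from the last paper. Its analysis of the pieces is spectral, whereas ours needs no reversibility. To our knowledge, Theorem 5 and the resulting minimax rate are new.

## 3 Problem Setting & Notation

There are $S$ nonterminal states and two terminal states, $\oplus$ and $\ominus$, which are known to be absorbing and need not be reachable. The behavioral policy $\pi_b$ and the target policy $\pi_e$ share the initial distribution $d_0$. The target policy may use actions that $\pi_b$ never takes.

Write $\tau_{0:t}=(s_0,\dots,s_t)$. As in Nam et al., rewards depend only on the history of states. We take the return $G=G(\tau_{0:H})$ to be a known function, rescaled to $[0,1]$, and set $V^\pi=\mathbb E_\pi[G]$.

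The on-policy data $\mathcal D_e$ are $M\ge1$ independent copies of $\tau_{0:h}$ under $\pi_e$. The historical data $\mathcal D_b$ are $N$ independent full trajectories under $\pi_b$. Except in Theorem 4 and Corollary 1, we let $N=\infty$: the learner knows the law of these trajectories, and hence knows $f(\tau_{0:h})=\mathbb E_{\pi_b}[G\mid\tau_{0:h}]$.

Throughout, $1\le D\le S$ and $D\le h<H$. Define
$$b_t(q)=\Pr(\mathrm{Bin}(t,q)\ge D),\qquad \rho(M)=\max_{0\le q\le1}\frac{b_H(q)}{\sqrt{1+Mb_h(q)}},\qquad I(x)=x-1-\ln x .$$
For $t\ge D$ and $0\le q\le D/t$, the Chernoff approximation to $b_t(q)$ is
$$\beta_t(q)=B_t\,q^D(1-q)^{t-D},\qquad B_t=\frac{t^t}{D^D(t-D)^{t-D}}\quad(0^0=1).$$
It increases from $0$ to $1$ on this range.

## 4 Assumptions

**Assumption 1 (Markov dynamics of depth $D$).** The environment is a time-homogeneous Markov decision process, and both policies are stationary. Let $P$ be the state transition matrix under $\pi_e$. Every sequence of distinct nonterminal states $\gamma_1,\dots,\gamma_m$ with all $P(\gamma_i,\gamma_{i+1})>0$ has $m\le D$.

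The depth condition is vacuous for $D=S$. Nam et al. allow non-Markov dynamics, so our lower bounds also apply to their model.

**Assumption 2 (Soft surrogacy up to $\eta$).**
$$\mathbb E_{\pi_e}\big|\,\mathbb E_{\pi_e}[G\mid\tau_{0:h}]-f(\tau_{0:h})\,\big|\le\eta .$$

The case $\eta=0$ is soft surrogacy, and $\eta=1$ imposes nothing.

**Assumption 3 (Coverage).** For every $\tau_{0:h}$, $\ p(\tau_{0:h}\mid\pi_e)\le C\,p(\tau_{0:h}\mid\pi_b)$.

Fix any $C\ge2$. The *minimax error* $\mathcal E(M,\eta)$ is the infimum of those $\epsilon$ for which some estimator has $\Pr(|\hat V-V^{\pi_e}|\le\epsilon)\ge3/4$ in every instance satisfying Assumptions 1–3.

## 5 Estimators

### 5.1 Soft surrogate estimator

With unlimited historical data, the regression estimator of Nam et al. is
$$\hat V_{\rm soft}=\frac1M\sum_{\tau_{0:h}\in\mathcal D_e}f(\tau_{0:h}).$$
Their doubly robust correction vanishes in this limit.

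### 5.2 Model-based and clipped estimators

Let $\hat d_0$ be the empirical initial distribution. For nonterminal $s$, let $\hat P(s,\cdot)$ be the empirical distribution of all transitions out of $s$ in $\mathcal D_e$, chosen arbitrarily if there are none. Let $\hat V_{\rm mb}$ be the expectation of $G$ under the chain $(\hat d_0,\hat P)$. This is a tabular version of the online model-based baseline of Nam et al. Put
$$R=550\,(SD)^{3/2}\rho(M).$$

> **Algorithm 1: Clipping a surrogate estimate**
>
> **Input:** $\mathcal D_e$, a level $\delta$, and any estimate $\tilde V$, such as the doubly robust one.
> 1. Compute $\hat V_{\rm mb}$ from $\mathcal D_e$.
> 2. Return the point $\hat V_{\rm clip}$ of $[\hat V_{\rm mb}-R/\delta,\ \hat V_{\rm mb}+R/\delta]$ nearest to $\tilde V$.

## 6 THEORY

All proofs are in Appendix A.

**Theorem 1 (Minimax error).** For $D\le h<H$, $M\ge1$ and $\eta\in[0,1]$,
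$$\frac1{13}\min\Big\{\eta+\frac1{\sqrt M},\ \rho(M)\Big\}\ \le\ \mathcal E(M,\eta)\ \le\ \min\Big\{\eta+\frac1{\sqrt M},\ 2200\,(SD)^{3/2}\rho(M)\Big\}.$$
Moreover, $\mathcal E(M,\eta)\ge\min\{\eta,\rho(M)/8\}$.

The estimator $\hat V_{\rm soft}$ achieves $\eta+M^{-1/2}$. It is therefore optimal within a factor of 13 whenever this quantity is at most $\rho(M)$. The gap between the two bounds does not grow with $M$, $h$ or $H$. The other branch comes from the next result.

**Theorem 2 (Model-based extrapolation).** Under Assumption 1 alone, the expected total variation distance between the laws of $\tau_{0:H}$ under $(d_0,P)$ and $(\hat d_0,\hat P)$ is at most $R$. In particular, $\mathbb E|\hat V_{\rm mb}-V^{\pi_e}|\le R$.

**Corollary 1.** Under Assumption 1, for any $N$ and any $\tilde V$, with probability at least $1-\delta$,
$$|\hat V_{\rm clip}-V^{\pi_e}|\le\min\{|\tilde V-V^{\pi_e}|,\ 2R/\delta\}.$$

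To describe $\rho$ explicitly, set
$$M_1=\frac1{\beta_h(D/H)},\qquad M_2=\frac1{\beta_h(D/(2H-h))},\qquad \kappa=\frac{B_H^2}{B_hB_{2H-h}} .$$

**Proposition 1 (Three regimes).** For $M\ge M_1$, let $q_M\le D/H$ solve $M\beta_h(q_M)=1$, and define
$$\bar\rho(M)=\begin{cases}1,&M\le M_1,\\ \beta_H(q_M),&M_1\le M\le M_2,\\ \sqrt{\kappa/M},&M\ge M_2.\end{cases}$$
Then $\bar\rho/(5\sqrt D)\le\rho\le2D^{1/4}\bar\rho$. Also $\bar\rho(M)\le\sqrt{\kappa/M}$ for all $M$.

Thus the worst-case error without surrogacy first stays flat, then falls more slowly than $M^{-1/2}$, and finally reaches the parametric rate with variance inflated by $\kappa$.

Nam et al. also use their estimates to decide whether the new policy is better than the old one. Below the threshold, this decision cannot be made reliably without surrogacy.

**Theorem 3 (Sign of the effect).** Suppose $M\le1/(3b_h(D/H))$, which holds if $M\le e^{DI(h/H)}/3$. There are two instances satisfying Assumptions 1 and 3 with $C=2$ and having the same historical law, such that $V^{\pi_e}-V^{\pi_b}\ge1/4$ in one and $V^{\pi_e}-V^{\pi_b}\le-1/4$ in the other. Every test gets the sign wrong with probability at least $1/3$ in one of them. This remains true if the experimenter chooses all actions adaptively during the $M$ rollouts.

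Nam et al. ask how $h$ should be selected. The next result answers the worst-case version of this question when surrogacy is not assumed.

**Corollary 2 (Length of the window).**

(a) Suppose $D\to\infty$, $\ln S=o(D)$, $D=o(h)$, $h/H\to x\in(0,1)$ and $(\ln M)/D\to\mu$. If $\mu<I(x)$, then eventually $\mathcal E(M,1)\ge1/4$. If $\mu>I(x)$, then $\mathcal E(M,1)\to0$ exponentially in $D$.

(b) If $1-h/H\ge\sqrt{2\ln(3M)/D}$, then $\mathcal E(M,1)\ge1/4$. If $D\le h/2$ and $H/h-1\le\frac12\sqrt{(\ln M)/D}$, then $\mathcal E(M,1)=O(S^{13/4}M^{-1/4})$.

For example, let $D=S\le h/2$ and let $M$ be a sufficiently large fixed power of $S$. Then the fraction of the horizon that can be skipped is of order $\sqrt{(\ln S)/S}$.

For finite $N$, the bound of Nam et al. contains a variance term of order at most $\sqrt{C/N}$. Corollary 1 removes it once $M$ is exponentially large in $D$. Exponential size is also necessary.

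**Theorem 4 (Finite historical data).** Let $D\ge2$ and $C\ge1$. For every estimator there is an instance satisfying Assumptions 1–3 with $\eta=0$ in which, with probability greater than $1/4$,
$$|\hat V-V^{\pi_e}|\ge\frac1{16}\Big(1+\frac NC+Me^{-(D-1)I(h/H)}\Big)^{-1/2}.$$

Behind Theorem 2 is the following fact about Markov chains. Let $\Psi=\beta_h\circ\beta_H^{-1}$, a function on $[0,1]$.

**Theorem 5 (Early hitting).** Let $T$ be the hitting time of a set $A$ in a finite time-homogeneous Markov chain with any initial distribution. Suppose every positive-probability path of distinct states outside $A$ has at most $D$ states. For $D\le h<H$,
$$\Pr(T\le h)\ge\frac{\Psi(\Pr(T\le H))}{4D}.$$
In particular, $\Pr(T\le H)\le4D\,(eH/h)^D\Pr(T\le h)$.

In other words, $\Pr(T\le H)\ge\beta_H(q)$ forces $\Pr(T\le h)\ge\beta_h(q)/(4D)$. This is sharp up to polynomial factors in the two probabilities. For every $q\le D/H$, the chain in Section 7.1 has $\Pr(T\le H)\ge\beta_H(q)/(3\sqrt D)$ and $\Pr(T\le h)\le\beta_h(q)$.

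## 7 Examples

### 7.1 The extremal environment

Fix $q\in(0,1]$ and $\Delta\in[0,1]$. The *ladder* has states $1,\dots,D$ and starts at $1$. Under every action, it leaves its current state with probability $q$ and otherwise stays. On leaving $i<D$ it moves to $i+1$, and on leaving $D$ it is absorbed. Any unused nonterminal states lead directly to $\ominus$.

The old action, used by $\pi_b$, sends an exit from $D$ to $\oplus$ with probability $1/2$. The policy $\pi_e$ differs only by taking a novel action at $D$. That action sends an exit to $\oplus$ with probability $(1+\Delta)/2$ in one instance and $(1-\Delta)/2$ in the other. The return is $G=\mathbf 1\{s_H=\oplus\}$.

### 7.2 Sizes of the thresholds

The numbers below are evaluations of the formulas; we ran no simulations. For $H=200$ and $h=20$, as in the HIV study of Nam et al., Theorem 3 gives:

| Depth $D$ | 2 | 4 | 6 | 10 |
|---|---|---|---|---|
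| Sign undecidable for $M$ up to | 19 | 555 | $1.6\times10^4$ | $2.9\times10^7$ |

That study uses 500 rollouts. With this design, four nonterminal states already suffice to defeat every method. This does not contradict the reported accuracy. It shows that such accuracy relies on more than coverage and Markov structure.

For fixed $D$, as $h\to\infty$ with $h/H\to x$, we have $M_1\to e^{DI(x)}$ and $\kappa\to(x(2-x))^{-D}$. The cost per unit of depth is:

| Observed fraction $x$ | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|
| Threshold, $e^{I(x)}$ | 7.73 | 4.07 | 1.89 | 1.21 |
| Variance inflation, $1/(x(2-x))$ | 10.26 | 5.26 | 2.29 | 1.33 |
| Linear comparison, $1/x$ | 20 | 10 | 4 | 2 |

## 8 Discussion & Conclusion

In finite Markov environments whose depth fits in the window, soft surrogacy is unnecessary for identification. Its value is statistical: at a fixed fraction of the horizon, it saves a number of rollouts exponential in the depth. Theorem 1 measures this saving at every sample size and every level of violation.

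Three limitations remain. The bounds differ by a factor $O((SD)^{3/2})$, and the constant in Algorithm 1 is too conservative for small trials. For finite $N$ we give upper and lower bounds but not the joint minimax rate. Finally, the model-based guarantee requires a finite, fully observed state, so only the lower bounds carry over to general non-Markov processes.

## Appendix A Theory

### A.1 Binomial estimates

For $z\in(0,1]$ write $w=1/z-1$. A sum of $D$ independent geometric variables on $\{1,2,\dots\}$ with parameter $q$ is at most $t$ with probability $b_t(q)$. Its generating function is
$$\phi_q(z)=\Big(\frac{qz}{1-(1-q)z}\Big)^D=(1+w/q)^{-D}.$$
With $y=(1-q)z$, we have $z^{-t}\phi_q(z)=q^D(1-q)^{t-D}\,y^{D-t}(1-y)^{-D}$. Hence, for $0<q\le D/t$,
$$\beta_t(q)=\inf_{0<z\le1}z^{-t}\phi_q(z).\tag{1}$$
For $t>D$ the infimum is attained at $z=(1-D/t)/(1-q)$.

Stirling's formula gives $\binom tD\ge B_t/(3\sqrt D)$ (Norris et al., 2017, Proposition 3.2 of the arXiv version). Combining this with Markov's inequality applied to (1),
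$$\frac{\beta_t(q)}{3\sqrt D}\le b_t(q)\le\beta_t(q).\tag{2}$$
Next, $\ln\beta_t(q)=D\ln(qt/D)+(t-D)\ln\frac{1-q}{1-D/t}$, where the last term is zero if $t=D$. Using $\ln y\le y-1$ in that term gives
$$\beta_t(q)\le e^{-DI(qt/D)}.\tag{3}$$
If $D/t\to0$ and $qt/D\to u\in(0,1]$, the same formula gives $D^{-1}\ln\beta_t(q)\to-I(u)$.

Finally, $\beta_t'(q)=B_tq^{D-1}(1-q)^{t-D-1}(D-tq)$, so
$$\Psi'(\beta_H(q))=\frac{B_h}{B_H}\,(1-q)^{h-H}\,\frac{D-hq}{D-Hq},\qquad 0<q<D/H .$$
This is increasing in $q$ and at least $B_h/B_H$. Therefore
$$\Psi\text{ is continuous and convex},\qquad\Psi(0)=0,\qquad\Psi(y)\ge yB_h/B_H.\tag{4}$$

### A.2 Hitting times

Take a possibly killed Markov chain started at a fixed state, and let $u_k$ be the probability that it is at that state at time $k$. If $\sum_ku_k<\infty$, we call a random variable with law
$$\Pr(\xi=k+1)=\frac{u_k}{\sum_ju_j},\qquad k\ge0,$$
a *sojourn*. Geometric variables are sojourns. Since $u_0=1$, every sojourn equals $1$ with positive probability.

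The first lemma is the decomposition used by Norris et al. (2017, Section 4).

**Lemma 1 (Loop erasure).** Let $T$ be the hitting time of $A$. On $\{T<\infty\}$ there is a random path $\gamma=(\gamma_1,\dots,\gamma_m)$ of distinct states outside $A$, leading into $A$ through positive-probability transitions, such that given $\gamma$, the time $T$ is a sum of $m$ independent sojourns.

*Proof.* If $T=0$, take $m=0$. Otherwise set $\ell_0=-1$. Recursively let $\gamma_i=s_{\ell_{i-1}+1}$, and let $\ell_i$ be the last visit to $\gamma_i$ before $T$. Stop when $\ell_m=T-1$. Then $T=\sum_i\xi_i$ with $\xi_i=\ell_i-\ell_{i-1}$.

Let $u^{(i)}_k$ be the probability of going from $\gamma_i$ to $\gamma_i$ in $k$ steps while avoiding $A\cup\{\gamma_1,\dots,\gamma_{i-1}\}$. The probability of obtaining $\gamma$ with $\xi_i=k_i+1$ for all $i$ is
$$d_0(\gamma_1)\,P(\gamma_m,A)\prod_{i<m}P(\gamma_i,\gamma_{i+1})\ \prod_{i\le m}u^{(i)}_{k_i}.$$
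This factorizes over the $k_i$, and its sum is finite. ∎

**Lemma 2.** Let $\xi$ be a sojourn.

(a) The quantity $1/\mathbb Ez^\xi$ is a concave function of $w=1/z-1\ge0$.

(b) Under the tilted law $\Pr_z(\xi=k)\propto z^k\Pr(\xi=k)$, we have $\Pr_z(\xi>j)\le z^j$ for all integers $j\ge0$.

*Proof.* Let $\nu_k$ be the probability that the first return occurs at time $k\ge1$. The renewal equation gives
$$U(z):=\sum_ku_kz^k=\Big(1-\sum_k\nu_kz^k\Big)^{-1}.$$
Since $\mathbb Ez^\xi=zU(z)/U(1)$,
$$\frac1{\mathbb Ez^\xi}=U(1)\Big(1+w-\sum_{k\ge1}\nu_k(1+w)^{1-k}\Big).$$
Each $(1+w)^{1-k}$ is convex, which proves (a).

For (b), let $a_l$ be the probability that the first visit to the starting state at or after time $j$ occurs at time $l$. The strong Markov property gives
$$\sum_{k\ge j}u_kz^k=U(z)\sum_{l\ge j}a_lz^l\le z^jU(z).$$
Divide by $U(z)$. ∎

The next lemma shows that the lower-tail Chernoff bound for a sum of sojourns loses only a linear factor.

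**Lemma 3.** Let $W$ be a sum of $m\le D\le h$ independent sojourns. For some $z\in(0,1]$,
$$\Pr(W\le h)\ge\frac{z^{-h}\,\mathbb Ez^W}{4D}.$$

*Proof.* If $\Pr(W\le h)\ge1/2$, take $z=1$. Otherwise tilt each summand as in Lemma 2(b), keeping them independent. The probability $\Pr_z(W\le h)$ is continuous in $z$. It tends to $1$ as $z\to0$, because the smallest value of $W$ is $m\le h$. Choose $z$ with $\Pr_z(W\le h)=1/2$.

Let $(\xi_i)$ and $(\xi_i')$ be independent copies of the tilted vector, and set
$$W_j=\sum_{i\le j}\xi_i'+\sum_{i>j}\xi_i .$$
Each $W_j$ has the tilted law of $W$. The event $W_0\le h<W_m$ has probability $1/4$, and on it $W_{j-1}\le h<W_j$ for some $j$. Since $\xi_j\ge1$, such a crossing requires $\xi_j'>h-W_{j-1}$. The variable $\xi_j'$ is independent of $W_{j-1}$, so Lemma 2(b) gives
$$\frac14\le m\,\mathbb E_z\big[z^{h-W}\mathbf 1\{W\le h\}\big]=m\,\frac{z^h\Pr(W\le h)}{\mathbb Ez^W}.\qquad∎$$

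**Lemma 4.** Let $W$ be a sum of at most $D$ independent sojourns, and let $y\in[0,1]$. If $z^{-H}\mathbb Ez^W\ge y$ for all $z\in[1-D/H,1]$, then $\Pr(W\le h)\ge\Psi(y)/(4D)$.

*Proof.* By continuity of $\Psi$, we may assume $y=\beta_H(q)$ with $0<q<D/H$. Write $\phi(z)=\mathbb Ez^W$. By Lemma 3, it suffices to show that $z^{-h}\phi(z)\ge\beta_h(q)$ for every $z\in(0,1]$.

Let $z_1=(1-D/H)/(1-q)$, which lies in $[1-D/H,1)$. By (1), $y=z_1^{-H}\phi_q(z_1)$. The hypothesis therefore gives $\phi(z_1)\ge\phi_q(z_1)$.

*Case $z\ge z_1$.* The hypothesis and (1) give
$$z^{-h}\phi(z)\ge z^{H-h}y\ge z_1^{H-h}y=z_1^{-h}\phi_q(z_1)\ge\beta_h(q).$$

*Case $z<z_1$.* Put $w_1=1/z_1-1$ and $c=w/w_1>1$. Let $a_i=1/\mathbb Ez_1^{\xi_i}\ge1$, and pad this list with ones to length $D$. Its geometric mean satisfies
$$\bar a=\phi(z_1)^{-1/D}\le1+w_1/q .$$
The function in Lemma 2(a) equals $1$ at $w=0$, so concavity gives $1/\mathbb Ez^{\xi_i}\le1+c(a_i-1)$. The geometric mean is superadditive on nonnegative vectors, so
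$$\Big(\prod_{i=1}^D\big(1+c(a_i-1)\big)\Big)^{1/D}+(c-1)\le c\,\bar a .$$
Hence $\phi(z)^{-1/D}\le1+c(\bar a-1)\le1+w/q$. That is, $\phi(z)\ge\phi_q(z)$, and (1) finishes the proof. ∎

**Proof of Theorem 5.** Condition on the path $\gamma$ of Lemma 1. By Markov's inequality, Lemma 4 applies with $y=\Pr(T\le H\mid\gamma)$. Average over $\gamma$ using Jensen's inequality and (4). The event $T=\infty$ contributes $\Psi(0)=0$. The last assertion follows from (4) and $(t/D)^D\le B_t\le(et/D)^D$. ∎

For estimation we need a version that also counts the time left after the hit. For a nonterminal state $s$ with hitting time $T_s$ under $\pi_e$, define
$$F_s=\Pr(T_s<H),\qquad\alpha_s=\frac{\mathbb E(h-T_s)_+}{H}.$$

**Lemma 5.** Under Assumption 1, $\alpha_s\ge\Psi(F_s/2)/(4D^2)$.

*Proof.* Apply Lemma 1 with $A=\{s\}$. Appending $s$ to $\gamma$ gives a path of distinct nonterminal states, so $m\le D-1$. Let $\zeta$ be an independent geometric variable with parameter $p=D/H$. Given $\gamma$, the variable $W=T_s+\zeta$ is a sum of at most $D$ sojourns.

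For $z\in[1-p,1]$,
$$\mathbb Ez^\zeta\ge\frac{pz}{1-(1-p)^2}\ge\frac z2,$$
and therefore
$$z^{-H}\,\mathbb E[z^W\mid\gamma]\ge\tfrac12z^{-(H-1)}\,\mathbb E[z^{T_s}\mid\gamma]\ge\tfrac12\Pr(T_s<H\mid\gamma).$$
Lemma 4 and Jensen's inequality give $\Pr(T_s+\zeta\le h)\ge\Psi(F_s/2)/(4D)$. Since $\Pr(\zeta\le k)\le pk$, the left side is at most $p\,\mathbb E(h-T_s)_+=D\alpha_s$. ∎

### A.3 Model-based estimator

For nonterminal $s$, let $g_s(k)=\sum_{t<k}P^t(s,s)$ and $g_s=g_s(H)$. For distributions $a,a'$, let $J(a,a')=1-\sum_j\sqrt{a_ja'_j}$ be the squared Hellinger distance.

The next lemma is a localized form of the known subadditivity of Hellinger distance along a process (see Jayram, 2009).

**Lemma 6.** Let $(d',P')$ be any chain with the same terminal states, and put $J_s=J(P(s,\cdot),P'(s,\cdot))$. The total variation distance between the two laws of $\tau_{0:H}$ is at most
$$\mathrm{TV}(d_0,d')+\sum_sF_s\min\{1,4\sqrt{g_sJ_s}\}.$$

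*Proof.* All expectations are under $(d_0,P)$. The distance equals $\mathbb E(1-L)_+$, where
$$L=\frac{d'(s_0)}{d_0(s_0)}\prod_sL_s,\qquad L_s=\prod_{t<H:\,s_t=s}\frac{P'(s,s_{t+1})}{P(s,s_{t+1})}.$$
For nonnegative numbers, $(1-\prod_ia_i)_+\le\sum_i(1-a_i)_+$. Also $L_s=1$ unless $T_s<H$. It thus suffices to prove $\mathbb E'(1-L_s)_+\le4\sqrt{g_sJ_s}$, where $\mathbb E'$ conditions on $T_s<H$.

Let $Z_t$ be the square root of the product defining $L_s$, restricted to the first $t$ transitions. Then $Z_{T_s}=1$, the process $Z_t^2$ is a supermartingale, and
$$\mathbb E[Z_{t+1}\mid\tau_{0:t}]=Z_t\big(1-J_s\mathbf 1\{s_t=s\}\big).$$
Let $\sigma$ be the first time that $Z_t>2$, or $H$ if there is no such time. Optional stopping from $T_s$ to $\sigma$ gives $\mathbb E'Z_\sigma^2\le1$ and
$$1-\mathbb E'Z_\sigma=J_s\,\mathbb E'\sum_{t<\sigma}Z_t\mathbf 1\{s_t=s\}\le2g_sJ_s .$$
Hence $\mathbb E'(1-Z_\sigma)^2\le4g_sJ_s$.

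Finally, $(1-L_s)_+\le2|1-Z_\sigma|$. This is clear if $Z_\sigma>2$, and otherwise it follows from $L_s=Z_\sigma^2$. Apply the Cauchy–Schwarz inequality. ∎

The estimates on visit counts in the next proof are similar to those of Zhang et al. (2022).

**Lemma 7.** For $P'=\hat P$,
$$\mathbb E\min\{1,4\sqrt{g_sJ_s}\}\le\frac{32\sqrt{2S}}{\sqrt{1+M\alpha_s}}.$$

*Proof.* The claim is trivial if $M\alpha_s<1$, so assume $M\alpha_s\ge1$.

*Number of observed transitions.* Let $X$ count the visits to $s$ before time $h$ in one rollout, and let $n_s=\mathbb EX$. By the strong Markov property, any $k$ consecutive times contain at most $g_s(k)$ visits in expectation. So for $1\le k\le H$,
$$g_s\le\lceil H/k\rceil\,g_s(k)\le(2H/k)\,g_s(k).$$
It follows that
$$n_s=\mathbb E\,g_s\big((h-T_s)_+\big)\ge g_s\alpha_s/2 .$$
Also,
$$\mathbb EX^2\le2\sum_{t\le t'<h}\Pr(s_t=s_{t'}=s)\le2g_sn_s .$$
Let $K_s$ be the total number of transitions observed out of $s$. Chebyshev's inequality gives
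$$\Pr(K_s<Mn_s/2)\le\frac{8g_s}{Mn_s}\le\frac{16}{M\alpha_s}.\tag{5}$$

*Accuracy of the empirical row.* Generate the rollouts by drawing in advance, for each state, an i.i.d. sequence of successors and using them in order (Billingsley, 1961). Let $\hat a_k$ be the empirical law of the first $k$ successors of $s$, and let $Y_k=J(P(s,\cdot),\hat a_k)$. Then $J_s=Y_{K_s}$ whenever $K_s\ge1$.

The quantity $J$ is at most half the chi-squared divergence, so $\mathbb EY_k\le(S+1)/(2k)\le S/k$. The sequence $\hat a_k$ is a reverse martingale and $J$ is convex in its second argument. Thus $Y_k$ is a nonnegative reverse submartingale, and Doob's inequality gives
$$\Pr\Big(\sup_{k\ge k_0}Y_k>y\Big)\le\frac{S}{k_0y}.$$
Integrating this tail yields
$$\mathbb E\sup_{k\ge k_0}\sqrt{Y_k}\le2\sqrt{S/k_0}.\tag{6}$$

Take $k_0=\lceil Mn_s/2\rceil\ge Mg_s\alpha_s/4$. By (5) and (6), the expectation in the lemma is at most
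$$\frac{16}{M\alpha_s}+16\sqrt{\frac S{M\alpha_s}}\le32\sqrt{\frac S{M\alpha_s}}\le\frac{32\sqrt{2S}}{\sqrt{1+M\alpha_s}}.\qquad∎$$

**Proof of Theorem 2.** For each $s$, choose $q\le D/H$ with $\beta_H(q)=F_s/2$. By Lemma 5,
$$1+M\alpha_s\ge\frac{1+M\beta_h(q)}{4D^2}.$$
By Lemma 7 and (2), the expected contribution of $s$ in Lemma 6 is at most
$$128\sqrt{2S}\,D\,\frac{\beta_H(q)}{\sqrt{1+M\beta_h(q)}}\le544\sqrt S\,D^{3/2}\rho(M).$$
Taking $q=1$ in the definition of $\rho$ shows $\rho(M)\ge1/\sqrt{2M}$. Hence
$$\mathbb E\,\mathrm{TV}(d_0,\hat d_0)\le\tfrac12\sqrt{(S+2)/M}\le2\sqrt S\,\rho(M).$$
Adding the $S$ state contributions and this term gives at most $R$. The bound on the value follows because $G\in[0,1]$. ∎

**Proof of Corollary 1.** By Markov's inequality, the interval in Algorithm 1 contains $V^{\pi_e}$ with probability at least $1-\delta$. Projection onto an interval does not increase the distance to any of its points, and this interval has length $2R/\delta$. ∎

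### A.4 Lower bounds and the minimax error

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). The affinity $1-J$ is multiplicative over independent observations, and $\mathrm{TV}^2\le2J$. Suppose the data laws in two instances have affinity at least $15/16$. Then $\mathrm{TV}<1/2$. So in one of the instances, any estimator errs by at least half the gap between the two values with probability greater than $1/4$.

Consider the pair of ladders in Section 7.1. Under any actions, the absorption time $T$ satisfies $\Pr(T\le t)=b_t(q)$. The pair has four properties.

1. The historical laws coincide, the depth is $D$, and the trajectory density ratio is at most $1+\Delta\le2$.
2. $V^{\pi_e}-V^{\pi_b}=\pm\Delta b_H(q)/2$.
3. The violation in Assumption 2 equals $\Delta(b_H(q)-b_h(q))/2$. Indeed, the two conditional expectations agree if $T\le h$. Otherwise they differ by $\frac\Delta2\Pr(T\le H\mid\tau_{0:h})$.
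4. The two laws of one on-policy rollout agree on $\{T>h\}$. Their affinity is $1-b_h(q)+b_h(q)\sqrt{1-\Delta^2}\ge1-\Delta^2b_h(q)$.

**Proof of Theorem 1.** *Upper bound.* The estimator $\hat V_{\rm soft}$ has bias at most $\eta$ and variance at most $1/(4M)$. Chebyshev's inequality gives the first branch. Theorem 2 and Markov's inequality give the second.

*Lower bound.* Take $q$ attaining $\rho(M)$ and
$$\Delta=\min\Big\{\frac{2\eta}{b_H(q)},\ \frac1{4\sqrt{1+Mb_h(q)}}\Big\}.$$
Both instances are admissible by properties 1 and 3. By property 4, the data have affinity at least $1-M\Delta^2b_h(q)\ge15/16$. Property 2 then gives $\mathcal E\ge\min\{\eta,\rho/8\}$.

Next take $q=1$ and $\Delta=1/(4\sqrt{1+M})$. Here $T=D\le h$, so the violation is zero, and
$$\mathcal E\ge\frac1{8\sqrt{1+M}}\ge\frac1{12\sqrt M}.$$
If $\eta\le\rho/8$, the two bounds give $\eta+M^{-1/2}\le13\,\mathcal E$. Otherwise $\mathcal E\ge\rho/8$. ∎

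**Remark (Per-step rewards).** With the additive return $G=(H+1)^{-1}\sum_{t\le H}\mathbf 1\{s_t=\oplus\}$, these lower bounds lose at most a factor $D+1$. Given at least $D$ successes in $H$ trials, a uniformly chosen set of $D$ successes is uniform among the $D$-subsets of trials. Hence $b_t\ge b_H\binom tD/\binom HD$, and
$$\bar b:=\frac1{H+1}\sum_{t\le H}b_t\ge\frac{b_H}{D+1}.$$
The effect is now $\pm\Delta\bar b/2$. The violation is at most $\Delta\bar b/2$, and is zero for $q=1$. The same proof applies with $\bar b$ in place of $b_H$.

**Proof of Theorem 3.** Take $q=D/H$ and $\Delta=1$. A binomial law with integer mean has that mean as its median (Kaas and Buhrman, 1980), so $b_H(q)\ge1/2$. Property 2 gives the stated effects. By property 4, the data laws are within total variation $Mb_h(q)\le1/3$. The two error probabilities of any test therefore sum to at least $2/3$. The sufficient condition on $M$ follows from (2) and (3).

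A rollout with adaptively chosen actions can be simulated from a rollout of $\pi_e$ without knowing the instance. Follow the same nonterminal states, and replace the terminal state by a fair coin toss if the old action was in force at absorption. Adaptive actions thus cannot increase the total variation distance. ∎

**Proof of Theorem 4.** Put a starting state in front of a ladder with $D-1$ states and $q=(D-1)/(H-1)$. From the starting state, $\pi_e$ enters the ladder in one step. The policy $\pi_b$ enters it with probability $1/C$ and otherwise moves to $\ominus$. On the ladder both policies take the same action, and the final exit goes to $\oplus$ with probability $(1\pm\Delta)/2$.

Soft surrogacy holds exactly, and the density ratio is $C$. Under $\pi_e$, absorption by time $H$ has probability at least $1/2$, so half the gap between the values is at least $\Delta/4$.

Since $(h-1)/(H-1)\le h/H$ and $I$ decreases on $(0,1]$, inequalities (2) and (3) bound the probability of absorption by time $h$ by $b=e^{-(D-1)I(h/H)}$. As in property 4, the affinity of all the data is at least $1-\Delta^2(Mb+N/C)$. Take $\Delta=\frac14(1+Mb+N/C)^{-1/2}$. ∎

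### A.5 Regimes and window length

**Proof of Proposition 1.** On $(0,D/H]$ let
$$\chi(q)=\min\Big\{\beta_H(q),\ \frac{\beta_H(q)}{\sqrt{M\beta_h(q)}}\Big\}.$$
The first entry is increasing, and it is the smaller one exactly when $M\beta_h(q)\le1$. The square of the second entry is
$$\frac{B_H^2}{MB_h}\,q^D(1-q)^{2H-h-D}.$$
This increases up to $q_*=D/(2H-h)$, where it equals $\kappa/M$, and then decreases. So $\chi$ is maximized at $D/H$, $q_M$ and $q_*$ in the three regimes respectively. Thus $\max\chi=\bar\rho\le\sqrt{\kappa/M}$.

For $q\le D/H$, inequality (2) gives
$$\frac{\chi(q)}{3\sqrt{2D}}\le\frac{b_H(q)}{\sqrt{1+Mb_h(q)}}\le\frac{\beta_H(q)}{\sqrt{1+Mb_h(q)}}\le(3\sqrt D)^{1/2}\chi(q).$$
For $q>D/H$, we have $b_H(q)\le1=\beta_H(D/H)$ and $b_h(q)\ge b_h(D/H)$. The upper bound at $D/H$ therefore covers these $q$ as well. ∎

**Proof of Corollary 2.** An estimate with error below $1/4$ determines the sign in Theorem 3. This gives both lower bounds, using $I(x)\ge(1-x)^2/2$ for part (b).

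For the upper bound in (a), choose $\lambda\in(0,1)$ with $I(\lambda x)<\mu$, and use the limit stated after (3). For $q\le\lambda D/H$,
$$\chi(q)\le\beta_H(\lambda D/H)=e^{-DI(\lambda)+o(D)}.$$
For larger $q$,
$$\chi(q)^2\le\frac1{M\beta_h(\lambda D/H)}=e^{-D(\mu-I(\lambda x))+o(D)}.$$
The polynomial factors in Theorem 1 and Proposition 1 are $e^{o(D)}$, which proves (a).

For (b), note that
$$\frac{d^2}{dt^2}\ln B_t=-\frac{D}{t(t-D)}.$$
The quantity $-\ln\kappa$ is the second difference of $\ln B_t$ at $H$ with step $H-h$. Therefore
$$\ln\kappa\le\frac{D(H-h)^2}{h(h-D)}\le2D\Big(\frac Hh-1\Big)^2\le\frac{\ln M}2 .$$
So $\bar\rho\le M^{-1/4}$, and Theorem 1 and Proposition 1 complete the proof. ∎
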